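# When Can a Random Logic Program Be Split?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting computes a stable model of a logic program piece by piece. Experiments of Ben-Eliyahu-Zohary suggest that random negation-free disjunctive programs stop being splittable at the satisfiability threshold, and that this explains their hardness. We determine where splitting breaks down for random negation-free programs with $n$ atoms, $\alpha n$ rules and $k$ atoms per rule, when $k$ is a large constant. The threshold is $\alpha=(1+o_k(1))\,2^k\ln^2k/(2k)$, far below the satisfiability threshold of about $2^k\ln 2$.

Below our threshold, with high probability, some stable model is obtained by splitting off one atom at a time in a suitable order. Above it, with high probability, *every* stable model needs a piece with $\Omega(n)$ atoms, and every resolution proof of its minimality has size $2^{\Omega(n)}$. A solver that checks stability by resolution then needs exponential time to report even one stable model, however it finds its candidates.

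## 1 Introduction

Computing a stable model of a disjunctive program involves two tasks: finding a model and showing that it is minimal. The second task is what places disjunctive answer set programming at the second level of the polynomial hierarchy [14]. Splitting [18] attacks both tasks by evaluating a small part of the program, propagating the result and continuing with the rest. Ben-Eliyahu-Zohary [8] measured the smallest nonempty splitting set of random negation-free programs with three atoms per rule. She found that it contains all the atoms at about 4.25 rules per atom, near the 3-SAT threshold, and proposed this as an explanation of why such programs are hard.

This paper addresses two questions that come out of her experiment, for random negation-free programs whose rules have a large fixed length $k$. The first is whether there is a density at which splitting breaks down. The smallest splitting set cannot reveal one, because at every fixed density a large random program has splitting sets of size one. We therefore ask whether repeated splitting can finish the whole computation with small pieces. This does have a threshold, which is asymptotic to
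$$\alpha_k=\frac{2^k\ln^2k}{2k}$$
as $k$ grows. There the size of the largest piece needed jumps from $1$ to $\Omega(n)$.

The second question is whether this breakdown marks real hardness. For resolution it does. Below the threshold, unit propagation verifies the minimality of some stable model. Above it, no stable model has a resolution proof of minimality of subexponential size. This holds although stable models continue to exist up to a density larger by a factor of order $k/\ln^2k$. The precise statement is Theorem 2.6.

## 2 Preliminaries

### 2.1 Disjunctive Logic Programs and Stable Models

Programs are propositional, have no negation, and use the atoms $[n]=\{1,\dots,n\}$. We identify a rule $a_1|\cdots|a_j\leftarrow a_{j+1},\dots,a_k$ with the clause whose positive literals are its head atoms and whose negative literals are its body atoms. An *integrity rule* has an empty head. A set $M$ *violates* a rule $r$ if $\mathrm{body}(r)\subseteq M$ and $\mathrm{head}(r)\cap M=\emptyset$. A *model* violates no rule, and a *stable model* is an inclusion-minimal model.

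The program $\mathrm{Reduce}(P,X,Y)$ results from making $X$ true and $Y$ false. Rules with a head atom in $X$ or a body atom in $Y$ are deleted, and the atoms of $X\cup Y$ are erased from the other rules.

For a model $M$, let $\mathrm{Test}(P,M)$ consist of $\mathrm{Reduce}(P,\emptyset,[n]\setminus M)$ and the clause $\bigvee_{a\in M}\neg a$. Then $M$ is stable if and only if $\mathrm{Test}(P,M)$ is unsatisfiable. This is the usual reduction of stability checking to SAT (compare [17]).

**Definition 2.1.** A set $M$ is *founded* in $P$ if it can be listed as $a_1,\dots,a_p$ with rules $r_1,\dots,r_p\in P$ such that $\mathrm{head}(r_i)\cap M=\{a_i\}$ and $\mathrm{body}(r_i)\subseteq\{a_1,\dots,a_{i-1}\}$.

This says that every atom of $M$ has a proof in the sense of Ben-Eliyahu and Dechter [7]. If $M$ is a founded model, unit propagation refutes $\mathrm{Test}(P,M)$ by deriving $a_1,\dots,a_p$ in turn.

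The *shift* of $P$ is the normal program that keeps the integrity rules and replaces every other rule $r$ by the rules $a\leftarrow\mathrm{body}(r),\ \mathit{not}\,(\mathrm{head}(r)\setminus\{a\})$ for $a\in\mathrm{head}(r)$. Its stable models are exactly the founded models of $P$.

### 2.2 Splitting Sequences

A *splitting set* [18] contains all atoms of a rule whenever it contains one of the rule's head atoms. A *g-splitting set* [8] need only contain the body. In both cases one finds a stable model of the rules inside the set, applies Reduce, and continues. We allow this step for arbitrary sets, so our lower bound covers both notions.

**Definition 2.2.** Let $(S_1,\dots,S_t)$ be an ordered partition of $[n]$, let $A_i=S_1\cup\dots\cup S_i$, and let $M\subseteq[n]$. Let $P_i$ consist of the rules of $\mathrm{Reduce}(P,A_{i-1}\cap M,A_{i-1}\setminus M)$ that use only atoms of $S_i$. The partition is a *splitting sequence for $M$* if $M\cap S_i$ is a stable model of $P_i$ for every $i$. Its *width* is $\max_i|S_i|$.

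**Lemma 2.3.** A set $M$ has a splitting sequence if and only if it is a stable model. It has one of width 1 if and only if it is a founded model.

*Proof:* A stable model has the sequence with one block. Conversely, suppose that $M$ has a splitting sequence. Every rule is either deleted or reaches $P_i$ for the last block $S_i$ that meets it, so $M$ is a model. If $M'\subsetneq M$ were a model, then on the first block where they differ, $M'\cap S_i$ would be a smaller model of $P_i$.

For a founded model, list the atoms outside $M$ first and then $a_1,\dots,a_p$. When $a_i$ is reached, $r_i$ has become the fact $a_i\leftarrow$. Conversely, if $S_i=\{a\}\subseteq M$, then $P_i$ contains the fact $a\leftarrow$, and the rule it came from is as in Definition 2.1. ∎

**Example 2.4.** The program $\{a|b|c\leftarrow,\ \ a\leftarrow b,\ \ b\leftarrow a\}$ has only the two trivial splitting sets. Its stable model $\{c\}$ is founded and has the splitting sequence $(\{a\},\{b\},\{c\})$. Its other stable model, $\{a,b\}$, is not founded. It has the sequence $(\{c\},\{a,b\})$ of width 2.

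### 2.3 Random Programs

The random program $P_k(n,\alpha)$ has $m=\lfloor\alpha n\rfloor$ independent rules. Each rule has $k$ distinct uniformly chosen atoms, and a uniformly chosen subset of them forms its head. We write $P^+$ for $P$ without its integrity rules. The program $P^+$ always has the model $[n]$, so it always has a stable model.

The parameters $k,\alpha,\varepsilon$ are fixed while $n\to\infty$, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on them. *Whp* means with probability tending to 1. Throughout,
$$L=\ln k,\qquad d=\frac{km}{2^kn},\qquad \delta=\frac{\varepsilon}{12}.$$
Thus $\alpha=\alpha_k$ corresponds to $d=L^2/2$.

In the proofs we draw each rule as a tuple of $k$ independent uniform literals. With probability $\Omega(1)$ no rule repeats an atom, and conditioning on this gives $P_k(n,\alpha)$.

**Proposition 2.5.** For all fixed $k$ and $\alpha>0$, whp $P_k(n,\alpha)$ has $\Omega(n)$ splitting sets of size one.

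*Proof:* An atom that occurs in some body and in no head forms a splitting set. A given atom has this property with probability tending to $e^{-k\alpha/2}(1-e^{-k\alpha/2})$. Changing one rule changes the number of such atoms by at most $2k$, so Azuma's inequality applies. ∎

For $k=3$ and $\alpha=4.25$, about one atom in 590 is of this kind. In our model, therefore, the coincidence observed in [8] cannot persist as $n$ grows. The width of splitting sequences behaves differently.

**Theorem 2.6 (Splitting threshold).** For every $\varepsilon\in(0,1)$ there is $k_0$ such that the following holds for all $k\ge k_0$. Let $P=P_k(n,\alpha)$, and let $Q$ be $P$ or $P^+$.

(a) If $0<\alpha\le(1-\varepsilon)\alpha_k$, then whp $Q$ has a founded model. This stable model has a splitting sequence of width 1, and unit propagation proves its minimality.

(b) If $(1+\varepsilon)\alpha_k\le\alpha\le2^k$, then there is $c>0$ such that whp the following holds for every stable model $M$ of $Q$. Every splitting sequence for $M$ has width at least $cn$, and every resolution refutation of $\mathrm{Test}(Q,M)$ has size at least $2^{cn}$.

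Part (b) is not vacuous. For large $k$, the program $P$ whp has models when $\alpha\le2^k\ln2-k$ [2], and $P^+$ always has them. For $\alpha>2^k$, whp $P$ has no model, since the expected number is $2^n(1-2^{-k})^m=o(1)$.

**Corollary 2.7.** Let $k\ge k_0(\varepsilon)$.

1. The shift of $P_k(n,\alpha)$ whp has a stable model if $\alpha\le(1-\varepsilon)\alpha_k$, and whp has none if $\alpha\ge(1+\varepsilon)\alpha_k$.
2. Suppose that whenever a solver reports a stable model $M$ of $Q$, a resolution refutation of $\mathrm{Test}(Q,M)$ can be extracted from its run in polynomial time. In the range of part (b), whp the solver needs time $2^{\Omega(n)}$ to report any stable model, even if an oracle supplies its candidates.

The hypothesis of item 2 holds when the test is given to a DPLL or clause-learning SAT procedure [6]. We prove part (b) in Sections 3 and 4, and part (a) in Section 5. From now on $k$ is large in terms of $\varepsilon$.

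## 3 Between Splitting Sequences and Cores

In this section we identify an obstruction to both splitting and resolution. For a model $M$ and $U\subseteq M$, put $P[M,U]=\mathrm{Reduce}(P,M\setminus U,[n]\setminus M)$.

**Definition 3.1.** A *core* of $M$ is a nonempty set $U\subseteq M$ such that every rule of $P[M,U]$ has at least three atoms. A program with $k$ distinct atoms per rule is *$\gamma$-expanding* if any $j\le\gamma n$ of its rules together contain at least $(k-\frac54)j$ atoms.

**Lemma 3.2.** Let $P$ be $\gamma$-expanding, let $U$ be a core of a model $M$, let $a\in U$, and let $F=\mathrm{Reduce}(P[M,U],\emptyset,\{a\})$. Let $j\le\gamma n$.

1. Any $j$ rules of $P[M,U]$ contain at least $7j/4$ atoms.
2. Any $j$ rules of $F$ contain at least $j/2-1$ atoms that occur in only one of them.
3. Any $j$ rules of $F$ are satisfiable together.

*Proof:* Take $j$ rules of $P[M,U]$. In the original rules, the number of occurrences exceeds the number of distinct atoms by at most $5j/4$. Erasing atoms does not increase this excess, and at least $3j$ occurrences remain. This gives item 1.

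An atom with $i\ge2$ occurrences contributes $i-1\ge i/2$ to the excess. So at most $5j/2$ occurrences belong to repeated atoms, and at least $j/2$ atoms occur once. Erasing $a$ gives item 2.

In a minimal unsatisfiable set, no atom occurs only once. By item 2, such a set of at most $\gamma n$ rules has at most two rules. But two rules with at least two atoms each are satisfiable together. ∎

We use the following theorem of Ben-Sasson and Wigderson [10]. Suppose that a formula has at most $n$ variables and at most $k$ literals per clause, and that each of its resolution refutations contains a clause with at least $w\ge k$ literals. Then each refutation has size $\exp(\Omega((w-k)^2/n))$.

**Theorem 3.3.** Let $P$ be $\gamma$-expanding, with $k$ and $\gamma>0$ fixed, and let $M$ be a stable model that has a core. Then every splitting sequence for $M$ has width at least $\lfloor\gamma n\rfloor$, and every resolution refutation of $\mathrm{Test}(P,M)$ has size $2^{\Omega(n)}$.

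*Proof:* Let $U$ be a core, let $S_i$ be the first block that meets $U$, and take $a\in S_i\cap U$. Suppose that $|S_i|<\lfloor\gamma n\rfloor$. By item 1 of Lemma 3.2, fewer than $\lfloor\gamma n\rfloor$ rules of $P[M,U]$ lie inside $S_i$. By item 3, they have a model $X\subseteq(S_i\cap U)\setminus\{a\}$.

We claim that $X'=X\cup((M\setminus U)\cap S_i)$ is a model of $P_i$. Consider a rule of $P$ that gives rise to a rule of $P_i$. If $M$ satisfies it through an atom outside $U$, that atom lies in $S_i$, and $X'$ gives it the same value. Otherwise the rule gives rise to a rule of $P[M,U]$, which lies inside $S_i$ because $A_{i-1}\cap U=\emptyset$. That rule is satisfied by $X$. Since $X'\subsetneq M\cap S_i$, we have a contradiction.

For the second assertion, fix $a\in U$, and make $M\setminus U$ true and $a$ false. A refutation of $\mathrm{Test}(P,M)$ restricts to a refutation of $F$ that is no larger.

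For a clause $C$, let $\mu(C)$ be the least number of rules of $F$ that imply it. The measure $\mu$ is at most 1 on $F$, is subadditive under resolution, and exceeds $\gamma n$ on the empty clause by item 3. So every refutation has a clause $C$ with $\gamma n/2<\mu(C)\le\gamma n$.

Take a smallest set of rules implying $C$. An atom that occurs in just one of these rules must occur in $C$. Otherwise, take an assignment that falsifies $C$ and satisfies the other rules, and change that atom to satisfy the last rule as well. By item 2, $C$ has at least $\gamma n/4-1$ literals. The theorem of [10] now applies. ∎

## 4 Above the Threshold: Every Model Has a Core

**Lemma 4.1.** There is $\gamma=\gamma(k,\alpha)>0$ such that whp $P_k(n,\alpha)$ is $\gamma$-expanding.

*Proof:* Reveal the $kj$ literals of $j$ given rules one at a time. Each repeats an earlier atom with probability at most $kj/n$. For $\gamma\le1/k$, the probability of failure is therefore at most
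$$\sum_{1\le j\le\gamma n}\binom mj2^{kj}\Big(\frac{kj}n\Big)^{5j/4}\le\sum_{1\le j\le\gamma n}\Big(e\alpha2^kk^{5/4}(j/n)^{1/4}\Big)^j.$$
This is $o(1)$ when $\gamma$ is small. ∎

**Lemma 4.2.** If $(1+\varepsilon)\alpha_k\le\alpha\le2^k$, then whp every model of $P^+$ has a core.

*Proof:* Let $M$ be a model without a core. Put $p=|M|$ and $b=kp/n$.

Start with $U=M$. While $U\neq\emptyset$, some rule $r$ leaves a rule with at most two atoms in $P^+[M,U]$. Since $M$ satisfies $r$ and $r$ is not deleted, $r$ has a head atom $a\in U$. Remove $a$ from $U$ and assign $r$ to it. From then on $r$ is deleted, so different atoms receive different rules.

Number the atoms $a_1,\dots,a_p$ in reverse order of removal. The rule of $a_i$ contains the positive literal $a_i$. With at most one exception, whose atom lies in $M$, its other literals are false under $M$ and avoid $a_1,\dots,a_i$.

Cut the list into consecutive blocks of $B=\lceil n/k\rceil$ atoms, the last possibly shorter, and forget the order within blocks. There are at most $\binom nB^{\lceil p/B\rceil}\le(ek)^{p+B}$ sequences of blocks. Fix one.

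The block of $a_i$ is preceded by $j_i=\lfloor(i-1)/B\rfloor\le k$ full blocks. Put $y=1-j_iB/n\le1-j_i/k$. A random literal is false under $M$ and avoids these blocks with probability $y/2$. So the expected number of rules that could be assigned to $a_i$ is at most
$$m\cdot\frac k{2n}\Big[\Big(\frac y2\Big)^{k-1}+\frac{kp}n\Big(\frac y2\Big)^{k-2}\Big]\le d(1+2b)e^{2-j_i}.$$
Moreover, $\sum_ij_i\ge p^2/(2B)-p$.

None of the other $m-p$ rules is both violated by $M$ and a member of $P^+$. With $\rho=1-(b/k)^k$, this has probability $(1-2^{-k}\rho)^{m-p}\le\exp(-\rho dn/k+p)$.

By the union bound, a model of size $p$ without a core exists with probability at most $\exp((g+o(1))n/k)$, where
$$g=L+1-\rho d+b\Big(L+\ln d+\ln(1+2b)+5-\frac b2\Big).$$
It suffices to show that $g<-1$, since we can then sum over $p$. Note that $(1+\varepsilon/2)L^2/2\le d\le k$.

If $b>k/2$, then $g\le L+1+b(3L+7-k/4)<-1$.

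If $b\le k/2$, then $\rho\ge1-2^{-k}$. Using $\ln(1+2b)\le\delta b+\ln(2/\delta)$ and maximizing over $b$ gives
$$g\le L+1-(1-2^{-k})d+\frac{(L+\ln d+5+\ln(2/\delta))^2}{2-4\delta}.$$
The right side decreases in $d$ on our range. At $d=(1+\varepsilon/2)L^2/2$ it is at most $-\varepsilon L^2/10$, because $1/(1-2\delta)\le1+\varepsilon/5$. ∎

*Proof of Theorem 2.6(b):* A model $M$ of $P$ is a model of $P^+$. Every integrity rule of $P$ has a body atom outside $M$, so $P[M,U]=P^+[M,U]$. Hence whp every model of $Q$ has a core. Apply Lemma 4.1 and Theorem 3.3. ∎

## 5 Below the Threshold: Some Model Is Founded

We will find about $\exp(L^2n/(2k))$ founded sets. A fixed set is a model with probability about $\exp(-dn/k)$, which suggests that a founded model exists when $d<L^2/2$. There are two difficulties. The rules supply proofs as well as constraints, so the property is not monotone. Also, a single rule may eliminate all the sets that are still alive.

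We enforce the rules gradually and show that almost every rule costs no more than expected. We pay for an exceptional rule by fixing the role of one of its atoms. Fixing an atom is paid for by enforcing the rules that contain it, and this recursion dies out.

In this section $d\le(1-\varepsilon)L^2/2$. The number of rules of $P$ is Poisson with mean $m$, and each rule carries an independent uniform *mark* in $[0,1]$. We show that $P$ has no founded model with probability $O(1/n)$. This suffices, since with probability $\Omega(n^{-1/2})$ there are exactly $m$ rules and none repeats an atom.

Put $K=\lfloor n/(kL)\rfloor$. In the *main case*, $d\ge L^{-2}$, put $N=\lfloor(1-\delta)Ln/k\rfloor$. In the *low case*, $d<L^{-2}$, put $N=0$.

### 5.1 Counting Founded Sets

**Lemma 5.1.** In the main case, with probability $1-e^{-\Omega(n)}$, at least $\exp((\frac12-\delta)L^2n/k)$ sets of at most $N$ atoms are founded by rules of $P$ that avoid $[K]$.

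*Proof:* Use only the $n'=n-K$ atoms outside $[K]$ and the rules over them. For $a\notin M$, let $\mathcal N(M,a)$ be the class of possible rules that contain $a$ exactly once and are violated by $M\cup\{a\}$. These rules have $a$ in the body. The number of them in $P$ is Poisson with mean $d((n'-1)/n)^{k-1}\ge d/2$. So $P$ meets the class with probability at least $1/(3L^2)$.

Start with $M=\emptyset$ and with all atoms *unseen*. Put $q_i=ke^{-ki/n}/L^3$. For $i=1,\dots,N$, do the following.

1. If step $i-1$ added an atom $a$ to a set $M'$, let $r$ be the rule of $P\cap\mathcal N(M',a)$ with least mark. Otherwise let $r$ be the rule with least mark among those with empty body, no atom in $M$, and mark in $(\frac{i-1}N,\frac iN]$. If there is no such rule, the step is *idle* and ends.
2. The *candidates* are the unseen atoms $a$ of $r$ for which $P$ meets $\mathcal N(M,a)$. Declare all atoms of $r$ seen.
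3. If there are at least $q_i$ candidates, add a uniformly chosen one to $M$. Otherwise the step *fails*.

The rule $r$ is violated by the current set $M$, so its unseen atoms lie in its head. Atoms added at later steps do not occur in $r$. Hence the final set is founded, and it meets $\mathrm{head}(r)$ exactly in the atom added at this step, if any. In particular, for fixed $P$, different sequences of choices give different final sets.

The inspected classes are pairwise disjoint. Indeed, if $\mathcal N(M',a')$ is inspected after $\mathcal N(M,a)$, then $a'\notin M\cup\{a\}$. So $a'$ is in the body of every rule of the later class and of no rule of the earlier one. The rules with empty body are inspected in disjoint intervals of marks.

In item 2 we reveal only whether each class is met. Given the history, $r$ therefore has $k-1$ or $k$ independent uniform atoms, drawn from a set of at least $n'-N$ atoms that includes all unseen ones. Its unseen atoms are candidates independently of one another.

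Let $X_i$ be the number of unseen atoms after step $i$. Then $X_i(1-k/(n'-N))^{-i}$ is a submartingale with bounded increments. By Azuma's inequality, with probability $1-e^{-\Omega(n)}$ we have $X_i\ge\frac n2e^{-ki/n}$ for all $i\le N$.

While this bound holds, the number of candidates in a non-idle step dominates a binomial variable with parameters $k-1$ and $e^{-ki/n}/(8L^2)$. Its mean is at least $2q_i$ and at least $k^\delta/(9L^2)$. By Chernoff's bound, the step fails with probability at most $k^{-6}$.

A step that follows an addition is never idle. Any other step is non-idle with probability at least $k^{-2}$, because the expected number of eligible rules is at least
$$\frac{dn}{kN}\Big(1-\frac{K+N}n\Big)^k\ge\frac1{kL^3}.$$
Call such a non-idle step a *restart*. There is a failure between any two restarts.

By Azuma's inequality, with probability $1-e^{-\Omega(n)}$ there are at most $2k^{-6}N$ failures, and the number of restarts is at least $k^{-2}$ times the number of idle steps, minus $k^{-6}N$. So at most $4k^{-4}N$ steps are idle, and all but at most $N/k$ steps add an atom. Call such a run *good*.

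Given $P$, a good run has probability at most $\prod q_i^{-1}$, with the product over the steps that add an atom. For these steps,
$$\sum\ln q_i\ \ge\ \sum_{i=1}^N\Big(L-\frac{ki}n-3\ln L\Big)-\frac{NL}k\ \ge\ \frac nk\Big(\frac{1-\delta^2}2L^2-4L\ln L\Big).$$
This exceeds $(\frac12-\delta)L^2n/k+1$. By Markov's inequality, with probability $1-e^{-\Omega(n)}$ the program $P$ is such that good runs have total probability at least $1/2$. The lemma follows. ∎

### 5.2 Spare Atoms and Pins

We separate the rules $G$ that may be used in proofs from the rules $H$ that are enforced. A *pin list* $\pi$ is a sequence of distinct atoms, each with a *type* 0 or 1. Atoms outside $\pi$ are *free*. We write $H+r$ for adding a rule and $\pi+(x,\tau)$ for appending a free atom $x$ with type $\tau$.

**Definition 5.2.** A *configuration* for $(G,H,\pi)$ is a set $M$ of at most $N$ atoms together with a sequence $\sigma$ of at most $K$ distinct *spare* atoms outside $M$, such that:

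1. $M$ is founded by rules of $G$ that contain no spare atom and no pinned atom.
2. Every $r\in H$ is *safe*. This means that $\mathrm{head}(r)$ meets $M$, or $\mathrm{body}(r)\not\subseteq M\cup\sigma$, or some spare atom of $\mathrm{head}(r)$ comes strictly later in $\sigma$ than all spare atoms of $\mathrm{body}(r)$.
3. Pinned atoms of type 0 are not spare. Pinned atoms of type 1 are spare, and they appear in $\sigma$ in the order of $\pi$.

By condition 1, no pinned atom lies in $M$.

**Lemma 5.3.** If there is a configuration for $(P,P,\emptyset)$, then $P$ has a founded model.

*Proof:* Start from $M$ and scan $\sigma$ in order. Add the current atom $x$ if the current set violates some rule that has $x$ in its head and has $x$ as its last spare atom. All other atoms of that rule already have their final values, so the rule is a proof rule for $x$. The proof rules for $M$ contain no spare atoms and remain valid. The final set is therefore founded.

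A rule that is safe for one of the first two reasons is satisfied. Any other rule has its last spare atom in its head, and it is satisfied once that atom has been scanned. ∎

Define
$$\Gamma=\begin{cases}(\frac12-2\delta)L^2n/k&\text{in the main case,}\\ K/2&\text{in the low case,}\end{cases}\qquad\eta=\frac{2\ln n}{\varepsilon\Gamma}.$$
Then $\eta\to0$, and our choice of $\delta$ gives
$$(1+2\delta)\,dn/k\le(1-\varepsilon/2)\Gamma.\tag{1}$$

We measure the risk of running out of configurations by a potential $\varphi(G,H,\pi)\in(0,1]$.

* In the main case, let $Z$ be the number of sets $M$ that occur in configurations, and let $Z_0=\exp(\delta L^2n/k)$. Put $\varphi=(1+Z/Z_0)^{-\eta}$.
* In the low case, put $\varphi=\exp(-\eta(K-\min|\sigma|))$, with the minimum taken over all configurations. Put $\varphi=1$ if there are none.

In both cases $\varphi=1$ when there is no configuration. The potential is invariant under renaming atoms, and it does not decrease when $H$ or $\pi$ is extended.

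**Lemma 5.4.** Let $r$ be a rule.

1. If $r$ has a free atom, then $\varphi(G,H+r,\pi)\le\varphi(G,H,\pi+(x,\tau))$ for some free atom $x$ of $r$ and some type $\tau$.
2. $\varphi(G+r,H+r,\pi)-\varphi(G+r,H,\pi)\le\varphi(G,H+r,\pi)-\varphi(G,H,\pi)$.

*Proof:* For item 1, if $r$ has a free body atom, pin it with type 0. Then $\mathrm{body}(r)\not\subseteq M\cup\sigma$. Otherwise pin a free head atom with type 1. All spare atoms of the body were pinned earlier, so they precede it. Either way, every configuration for the longer pin list is a configuration for $(G,H+r,\pi)$.

For item 2, in the low case $G$ is irrelevant. In the main case, omit $\pi$ from the notation and let $D=Z(G+r,H)-Z(G,H)$. Each of these $D$ new sets uses $r$ as a proof rule, which makes $r$ safe. Hence $Z(G+r,H+r)\ge Z(G,H+r)+D$. The claim follows because $\varphi$ is a decreasing convex function of $Z$. ∎

### 5.3 The Cost of One Rule

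Call a program *light* if, for every set $S$ of at most $K$ atoms, at most $n/2$ of its rules have exactly one body atom outside $S$.

In the low case, $P$ is light with probability $1-e^{-\Omega(n)}$. Indeed, for fixed $S$ the number of such rules is Poisson with mean at most $\frac{mk}2(\frac{n+K+1}{2n})^{k-1}\le2dn\le n/20$. It exceeds $n/2$ with probability at most $e^{-n/2}$, and there are at most $e^{n/4}$ sets $S$.

**Lemma 5.5.** Fix $H\subseteq G$ and $\pi$ with $|\pi|<K$. In the low case assume that $G$ is light. Write $\varphi=\varphi(G,H,\pi)$, and let $\varphi^+$ be the average of $\varphi(G,H,\pi+(x,\tau))$ over free atoms $x$ and types $\tau$.

Let $\ell\in\{k-1,k\}$. Let $r$ consist of $\ell$ independent uniform literals and, if $\ell=k-1$, one fixed literal on a pinned atom. Then
$$\mathbb E\big[(\varphi(G,H+r,\pi)-\varphi)\,\mathbf 1\{r\text{ has a free atom}\}\big]\le2^{-\ell}\Big[(1+\delta)\eta\varphi+\frac{\varphi^+-\varphi}k\Big].$$

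*Proof:* We may assume $\varphi<1$. We will choose a set of $\beta n$ *bad* literals with two properties:

(i) $\beta^{k-2}\le1/(4k^2)$.

(ii) The rules with at least one random literal that is not bad contribute at most $2^{-\ell}(1+\delta)\eta\varphi$.

This suffices. For a rule whose random literals are all bad, Lemma 5.4(1) bounds the increase by the sum, over its free positions and both types, of the increase caused by pinning. For each position, the other $\ell-1$ random literals are all bad with probability $(\beta/2)^{\ell-1}$, independently of that position. So these rules contribute at most
$$2\ell(\beta/2)^{\ell-1}(\varphi^+-\varphi)\le2^{-\ell}(\varphi^+-\varphi)/k.$$

**Low case.** Fix a shortest $\sigma$, so that $|\sigma|<K$. An atom $x$ is *blocked* if $\mathrm{body}(r')\setminus\sigma=\{x\}$ for some $r'\in H$. Declare bad both literals of every spare or pinned atom, and the positive literal of every blocked atom. Lightness gives $\beta\le4K/n+1/2\le0.6$, so (i) holds.

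The rule $r$ is unsafe with probability at most $(\frac{n+K}{2n})^\ell\le2^{-\ell}e^{1/L}$. Suppose that it is unsafe and has a literal that is not bad. That literal is positive, and its atom $x$ is free, unblocked and not spare. Appending $x$ to $\sigma$ makes $r$ safe and keeps all of $H$ safe. So $\varphi$ grows by a factor of at most $e^\eta$, and (ii) follows.

**Main case.** For each of the $Z$ sets $M$, fix a sequence $\sigma_M$ that completes it to a configuration. Let
$$T_M=M\cup\{\neg x:x\notin M\cup\sigma_M\},$$
a set of at least $n-K$ literals. A rule with a literal in $T_M$ is safe for $(M,\sigma_M)$. Let $V$ be the fraction of the sets $M$ for which no random literal of $r$ lies in $T_M$. Then
$$\mathbb EV\le2^{-\ell}e^{1/L},\qquad\frac{\varphi(G,H+r,\pi)}\varphi\le\Big(1-\frac{VZ}{Z+Z_0}\Big)^{-\eta}.\tag{2}$$
If $Z\le Z_0/k$, the last expression is at most $1+2\eta V/k$, and we declare no literal bad.

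Assume now that $Z>Z_0/k$. Declare a literal bad if it lies in $T_M$ for less than a $1/k$ fraction of the sets $M$.

To prove (i), let $p_x$ be the fraction of sets that contain $x$, and let $A=\{x:p_x\ge1/k\}$. Subadditivity of entropy gives $\ln Z\le\sum_xp_x\ln(e/p_x)$. Terms outside $A$ are at most $(L+1)/k$. On $A$ use $p\ln(e/p)\le p\ln(1/q)+q$ with $q=k^{-\delta/2}$. Since $\sum_xp_x\le Ln/k$,
$$\delta L^2\frac nk-L\le(L+1)\frac nk+\frac{\delta L^2}2\cdot\frac nk+|A|k^{-\delta/2}.$$
Hence $|A|\ge2k^{\delta/2}n/k$.

At most $2(N+K)$ atoms lie in $M\cup\sigma_M$ for more than half of the sets. Every other atom of $A$ has no bad literal. An atom with two bad literals is spare for more than half of the sets, so there are at most $2K$ such atoms. Therefore
$$\beta n\le n+2K-|A|+2(N+K)\le n(1-k^{\delta/2-1}),$$
which gives (i).

To prove (ii), note that $V\le1-1/k$ whenever some random literal is not bad. In that range $-\ln(1-V)\le V+2LV^2$, so
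$$(1-V)^{-\eta}-1\le(1+o(1))\,\eta\,(V+2LV^2).\tag{3}$$
Since $|T_M\cup T_{M'}|\ge n-K+|M'\setminus M|$, the expectation $\mathbb EV^2$ is at most the average over pairs $(M,M')$ of
$$2^{-\ell}\Big(1+\frac{K-|M'\setminus M|}n\Big)^\ell.$$
Put $j=\delta Ln/(2k)$. For fixed $M$, the number of sets $M'$ with $|M'\setminus M|\le j$ is at most
$$2^N(en/j)^j\le\exp\big((L+\delta L^2/2)n/k\big)=o(Z).$$
The other pairs give $\mathbb EV^2\le2^{-\ell}k^{-\delta/3}$. By (2) and (3), the contribution in (ii) is at most $(1+o(1))2^{-\ell}\eta\varphi\,(e^{1/L}+2Lk^{-\delta/3})$, as required. ∎

### 5.4 Enforcing All the Rules

Give the atoms independent uniform types, and let $\pi_v$ pin $1,\dots,v$ in this order. Let $H_{s,u}$ consist of the rules of $P$ that have mark at most $s$ and avoid $[u]$. For $0\le u\le v\le K$, put
$$R_s(u,v)=\mathbb E\,\varphi(P,H_{s,u},\pi_v).$$
By Lemma 5.3, $R_1(0,0)$ bounds the probability that $P$ has no founded model.

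At $s=0$ nothing is enforced, and we can take as $\sigma$ the pinned atoms of type 1. Using Lemma 5.1 in the main case, we get
$$R_0(w,w)\le e^{-\eta\Gamma}+e^{-\Omega(n)}\qquad(w\le K/2).\tag{4}$$

**Lemma 5.6.** Put $\kappa=(1+\delta)\eta dn/k$, $\Lambda=dn/k^2$ and $\lambda=1-4d\eta$. Uniformly in $s$, for $w<K$ and $u<v<K$,
$$\frac{\partial}{\partial s}R_s(w,w)\le\kappa R_s(w,w)+\Lambda\big[R_s(w,w+1)-R_s(w,w)\big]+e^{-\Omega(n)},\tag{5}$$
$$\lambda R_s(u,v)\le\tfrac34R_s(u+1,v)+\tfrac14R_s(u,v+1)+O\Big(\Big(\frac{v-u}n\Big)^{k-1}\Big).\tag{6}$$

*Proof:* Let $r$ be a uniform rule independent of $P$, and write $H=H_{s,w}$. For each possible rule, the numbers of its copies with mark below and above $s$ are independent Poisson variables. Differentiating in their means gives
$$\frac\partial{\partial s}R_s(w,w)=m\,\mathbb E\big[(\varphi(P+r,H+r,\pi_w)-\varphi(P+r,H,\pi_w))\,\mathbf 1\{r\text{ avoids }[w]\}\big].$$
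Apply Lemma 5.4(2), and then Lemma 5.5 with $\ell=k$. The law of $(P,H)$ is invariant under permutations of the free atoms, so $\mathbb E\varphi^+=R_s(w,w+1)$. Since $m2^{-k}=dn/k$, this is (5). The error term covers the event that $P$ is not light in the low case.

For (6), let $H^z$ consist of $H_{s,u+1}$ and the rules with mark at most $zs$ whose least atom is $u+1$. Put $g(z)=\mathbb E\varphi(P,H^z,\pi_v)$, so that $g$ increases from $R_s(u+1,v)$ to $R_s(u,v)$ on $[0,1]$. The same differentiation and Lemma 5.4(2) give
$$g'(z)\le m\,\mathbb E\big[(\varphi(P,H^z+r,\pi_v)-\varphi(P,H^z,\pi_v))\,\mathbf 1\{\text{the least atom of }r\text{ is }u+1\}\big].$$
Sum over the $2k$ choices of a position and a literal on $u+1$, each of which has probability $1/(2n)$. For each choice, the other $k-1$ atoms all lie in $\{u+1,\dots,v\}$ with probability $((v-u)/n)^{k-1}$. Every other rule counted has a free atom, and we apply Lemma 5.5 with $\ell=k-1$.

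By symmetry and monotonicity, $\mathbb E\varphi^+\le R_s(u,v+1)$. Since $(mk/n)2^{1-k}=2d$,
$$g'(z)\le4d\eta R_s(u,v)+\frac{2d}k\big[R_s(u,v+1)-R_s(u+1,v)\big]+O\Big(\Big(\frac{v-u}n\Big)^{k-1}\Big).$$
The bracket is nonnegative, so we may replace $2d/k$ by $1/4$. Integrating over $z$ gives (6). ∎

*Proof of Theorem 2.6(a):* Put $\tilde R_s(u,v)=\lambda^{2K-u-v}R_s(u,v)\le1$. By (6),
$$\tilde R_s(u,v)\le\tfrac34\tilde R_s(u+1,v)+\tfrac14\tilde R_s(u,v+1)+O\Big(\Big(\frac{v-u}n\Big)^{k-1}\Big).$$
Define $\Psi_s(w)=\tilde R_s(w,w)$ for $w<K$, and $\Psi_s(w)=1$ for $w\ge K$.

Consider the walk from $(w,w+1)$ that increases the first coordinate with probability $3/4$ and the second with probability $1/4$, until the two are equal. It ends at $(w+Y,w+Y)$ after $2Y-1$ steps, and the gap between the coordinates never exceeds $Y$. The law of $Y$ does not depend on $w$, $k$ or $n$. It has mean $3/2$ and an exponential tail.

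Apply the last inequality along the walk, stopping early if the second coordinate reaches $K$. In that event $\Psi_s(w+Y)=1$. The expected sum of the errors is $O(\mathbb E[Y^k]\,n^{1-k})$. So for $w<K$,
$$\tilde R_s(w,w+1)\le\mathbb E\Psi_s(w+Y)+O(n^{1-k}).$$
Multiplying (5) by $\lambda^{2K-2w}$ and using $\lambda\le1$ now gives
$$\frac\partial{\partial s}\Psi_s(w)\le\kappa\Psi_s(w)+\Lambda\big[\mathbb E\Psi_s(w+Y)-\Psi_s(w)\big]+O(n^{2-k}).\tag{7}$$
This also holds, trivially, for $w\ge K$.

Let $(W_t)$ be the compound Poisson process that starts at 0 and has rate $\Lambda$ and jumps distributed as $Y$. Put $f(s)=\mathbb E\Psi_s(W_{1-s})$. In $f'(s)$, the derivative coming from $W_{1-s}$ cancels the bracket in (7). Thus $f'(s)\le\kappa f(s)+O(n^{2-k})$, and
$$\lambda^{2K}R_1(0,0)=f(1)\le e^\kappa\big(f(0)+O(n^{2-k})\big).$$

Since $2\Lambda\le K/4$ and $Y$ has an exponential tail, Chernoff's bound gives $\Pr(W_1>K/2)\le e^{-\Omega(n)}$. By (4), $f(0)\le e^{-\eta\Gamma}+e^{-\Omega(n)}$. Also $\lambda^{-2K}\le e^{10d\eta K}\le e^{\delta\eta dn/k}$. Using (1) and $\eta\Gamma=(2/\varepsilon)\ln n$, we conclude that
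$$R_1(0,0)\le e^{(1-\varepsilon/2)\eta\Gamma}\big(e^{-\eta\Gamma}+O(n^{2-k})\big)\le n^{-1}+O(n^{2/\varepsilon+2-k})=O(1/n).$$
So whp $P$ has a founded model. Integrity rules are never proof rules, so the same set is a founded model of $P^+$. Lemma 2.3 completes the proof. ∎

## 6 Related Work

The closest work is [8], from which we take the class of programs and the question. Splitting sequences in our sense follow the modular construction of minimal models in [9], but they place no graph condition on the blocks. Wang, Eiter, Zhang and Lin [21] explain answer sets by resolution proofs from a reduct. We study the size of such proofs on random programs.

Random normal programs have been studied experimentally [22] and, for two-literal rules, analytically [20]. Amendola, Ricca and Truszczyński [5] obtain random disjunctive programs from random quantified formulas. They bound the consistency transition and measure hardness experimentally. Gebser and Schaub [16] prove exponential separations between solving methods on constructed families. We know of no earlier threshold for splitting or for founded models, and of no earlier lower bound that applies to all stable models of a random program.

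Lemma 4.1 and the width argument in Theorem 3.3 are standard [12, 10]. Those papers treat unsatisfiable random formulas, while the bounds for satisfiable ones in [1] concern particular branching heuristics. What makes our bound independent of the search is Lemma 4.2, which covers all models at once. Its peeling is related to the coarsening of satisfying assignments studied in [3, 11]. Ours is a different process, which removes only true atoms and uses a rule as the reason for each removal.

Building a sparse set of atoms by repairing violated clauses, as in Lemma 5.1, is in the spirit of Coja-Oghlan's algorithm [13]. That algorithm finds satisfying assignments up to density $(1-o_k(1))2^k\ln k/k$.

Comparing the effect of fixed variables with the effect of random clauses goes back to Friedgut [15]. Deleting a variable and restoring its shortened clauses is central to recent work of Carenini, OpenAI and Panchenko on the satisfiability threshold; see [19] and the account in [4, Section 1.7]. Those results concern ordinary satisfiability, and we do not use them. In Section 5 the entropy of the surviving sets makes the recursion subcritical, and convexity handles the rules that also serve as proofs.

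## 7 Conclusions

This paper makes two contributions for random negation-free programs with rules of a large fixed length. First, it locates the density at which splitting breaks down, to first order in $k$, at $2^k\ln^2k/(2k)$. Second, it shows that at the same density the cheapest resolution proof of stability jumps from linear to exponential size. So the link between splitting and hardness proposed in [8] is real for these programs, but it concerns minimality and appears well before unsatisfiability.

Three questions remain open. Our proof needs large $k$ and does not decide whether a hard phase exists for $k=3$. Part (a) shows that a good splitting order exists, but gives no polynomial algorithm for finding one. Finally, part (b) concerns splitting and resolution, and does not exclude short proofs of stability in stronger systems.
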